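# Analytic approximation of the tail: an oracle inequality with the exact rate exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a non-asymptotic oracle inequality for estimating the local Pareto index at the maximum of $n$ i.i.d. positive observations. Earlier inequalities measure the bias by the distance of the index from a constant. Ours keeps their bound on intervals of at least $K$ upper order statistics, with $K$ chosen by the user. On shorter intervals the constant may be replaced by any function of the logarithmic tail level that is analytic with positive real part in a half-plane. For an interval of length $n^\tau$ the rate exponent $\tau/2$ is then replaced by a smaller number $\kappa(\tau)$, an explicit elliptic integral with $\kappa(\tau)\sim\tau/2$ as $\tau\to0$. This exponent is optimal. For the law of the "Hill horror plot" we obtain a polynomial rate, whereas an estimator obeying the classical inequality on all intervals has error at least of order $\log\log n/\log^2 n$.

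**Mathematics subject classification:** primary 62G32; secondary 62G05, 31A15.

**Keywords and phrases:** adaptive estimation, tail index, oracle inequality, Hill horror plot, analytic continuation.

## 1 Introduction

We study data driven estimation of the tail of a distribution function (d.f.) $F$. Let $X_{n,1}\ge\dots\ge X_{n,n}$ be the ordered values of an i.i.d. sample from $F$. The estimator of Hill (1975),
$$\frac1k\sum_{i=1}^k\log\frac{X_{n,i}}{X_{n,k+1}},$$
fits a Pareto law to the largest observations. If the hazard rate of $F$ is written as $1/(x\alpha(x))$, this amounts to treating the local index $\alpha(\cdot)$ as a constant. The fit is poor when $\alpha$ converges slowly. The standard example is the Pareto-log law
$$1-F(x)=(e/x)\log x,\qquad x\ge e,\tag{1.1}$$
which produces a Hill horror plot [see Embrechts, Klüppelberg and Mikosch (1997)].

Grama and Spokoiny (2007) proposed to estimate $\alpha(X_{n,1})$ instead of the limit of $\alpha$, and selected $k$ by successive change-point tests. Their main result (Theorem 6.5 and Corollary 6.6) is an oracle inequality. If the index is nearly constant on the $k$ largest observations and the selected number lies between $k$ and $2k$, then the relative error is $k^{-1/2}$ times a factor determined by the critical value and the confidence level.

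Grama and Spokoiny (2008) treated the Kullback–Leibler loss, with a factor $\log n$. For an unknown second order parameter $\rho>0$, Carpentier and Kim (2015) showed that the optimal rate is $(\log\log n/n)^{\rho/(2\rho+1)}$. Boucheron and Thomas (2015), building on Drees and Kaufmann (1998), proved an oracle inequality with this iterated logarithm under the von Mises condition. Lederer, Sabourin and Taheri (2025) assume only regular variation. All these oracles use a constant index, and for (1.1) they give logarithmic rates. Parametric models for a non-constant index appear in Beirlant, Dierckx, Goegebeur and Matthys (1999) and in Feuerverger and Hall (1999).

Our purpose is to enlarge the oracle. Let $\mathcal P$ be the class of functions that are analytic with positive real part in the right half-plane and real on the positive axis. It contains the positive constants and, after a change of variable, the local index of (1.1) and of many other laws (see the Appendix). The procedure has a parameter $K$. Up to iterated logarithms, Theorem 5.2 says the following at a fixed confidence level.

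- If $k\ge K$ and the index is within $k^{-1/2}$ of a constant on the $k$ largest observations, then the error is $O(k^{-1/2})$.
- If $k=n^\tau<K$ and the index is within $k^{-1/2}$ of any member of $\mathcal P$ there, then the error is $O(n^{-\kappa(\tau)})$, with $\kappa$ given by (5.2).

The choice $K=1$ gives an inequality of the known form, with no assumption on $F$ or on the selected interval. The second statement is the new one. With $K$ about $n^\tau$, one estimator has the Carpentier–Kim rate whenever $2\rho/(2\rho+1)>\tau$, and has the rate $n^{-\kappa(\tau)+o(1)}$ for (1.1). If $\tau\to0$ slowly, it has the Carpentier–Kim rate for every $\rho>0$, and its error for (1.1) is below every power of $1/\log n$.

For a constant index and $k<K$ our bound is weaker than the classical one, because $\kappa(\tau)<\tau/2$. A loss here cannot be avoided. Theorem 5.7 shows that the classical inequality on short intervals forces an error of order at least $\log\log n/\log^2n$ for (1.1). Theorem 5.5 shows that $\kappa(\tau)$ is the exact exponent of the trade-off.

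Several ideas are borrowed. Successive testing comes from Lepski (1990) and Grama and Spokoiny (2007). Choosing a fit inside a confidence band is in the spirit of Davies and Kovac (2001). The lower bounds are two-point arguments, as in Hall and Welsh (1984). Power-type stability of analytic continuation is classical; see Demanet and Townsend (2019) and Trefethen (2020). Closest to our analytic step is Batenkov, Demanet and Mhaskar (2019), who extrapolate entire functions from exponentially weighted data. The tools from potential theory are those of Saff and Totik (1997).

Sections 2 and 3 describe the problem and the approximating model, and Section 4 gives the procedure. The results are stated in Section 5 and proved in Section 6. The contribution is theoretical: the constants are not optimized and we report no simulations.

## 2 The model and the problem

Let $F$ be any d.f. with $F(0)=0$, and put
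$$Q(t)=\log\inf\{x:F(x)\ge1-e^{-t}\},\qquad t>0.$$
By the quantile transformation we may assume that
$$Z_i:=\log X_{n,i}=Q(S_i),$$
where $S_1>\dots>S_n$ are the order statistics of $n$ standard exponential variables. Rényi's representation gives $S_i=\sum_{l=i}^n\xi_l/l$ with i.i.d. standard exponential $\xi_l$. We write
$$N=\log n,\qquad t_i=\log(n/i).$$

Suppose that $F$ has hazard rate $1/(x\alpha(x))$ with $\alpha$ positive and continuous. Then $a(t):=Q'(t)=\alpha(e^{Q(t)})$ is the local index at the tail level $e^{-t}$. The quantity to be estimated is $\alpha(X_{n,1})=a(S_1)$. We use the truncated relative error
$$d(u,\theta)=\min\{1,|u/\theta-1|\}.$$

## 3 Approximation by an analytic model

Let $\Pi=\{t\in\mathbb C:\operatorname{Re}t>0\}$. Thus $\mathcal P$ consists of the analytic maps $g:\Pi\to\Pi$ that are real on $(0,\infty)$. It is a convex cone and is stable under the shifts $g\mapsto g(u+\cdot)$, $u\ge0$. The Schwarz–Pick lemma gives
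$$|g'(t)|\le|g(t)|/\operatorname{Re}t.\tag{3.1}$$
Hence, for $0<u\le v$ and real $y$,
$$\frac uv\le\frac{g(u)}{g(v)}\le\frac vu,\qquad|g(u+\mathrm iy)|\le g(u)e^{|y|/u}.\tag{3.2}$$

We measure the bias of $g\in\mathcal P$ on the interval $[1,k]$ by
$$\Delta_k(g)=\max_{1\le i<j\le k}\frac{\big|Z_i-Z_j-\int_{S_j}^{S_i}g\big|}{g(S_i)+\int_{S_j}^{S_i}g}.\tag{3.3}$$
This quantity is defined for every $F$ and is nondecreasing in $k$. When $a$ exists, it is at most $\sup_{[S_k,S_1]}|a/g-1|$.

Grama and Spokoiny (2007) work with the coefficients $\alpha_i=(Z_i-Z_{i+1})/(S_i-S_{i+1})$, their mean $\alpha_I$ over $I=[1,k]$, and $\Delta_I=\max_{i\in I}|\alpha_i/\alpha_I-1|$. For the constant function $g\equiv\alpha_I$ we have $\Delta_k(g)\le\Delta_I$.

## 4 Adaptive selection of the parameter $k$

Fix a level $\gamma\in(0,1)$ and an integer $K\ge1$. Put
$$\ell_i=\log\big(8\gamma^{-1}\log_2^2(2i)\big),\qquad r_i=\sqrt{\ell_i/i}.$$
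For real $i\ge2$, the derivative of $\log\ell_i$ with respect to $\log i$ lies in $[0,1/2]$. Therefore
$$(k/i)^{1/4}\le r_i/r_k\le(k/i)^{1/2},\qquad2\le i\le k.\tag{4.1}$$
Let $m_0$ be the least integer $i\ge2$ with $r_i\le1/100$. By (4.1), $r_{m_0}>1/200$. We assume $n\ge8m_0$ and consider only integers $m_0\le k\le n/8$, so that $t_k>2$.

### 4.1 The adaptive procedure

The null hypothesis for the interval $[1,k]$ is the class
$$\mathcal M_k=\begin{cases}\mathcal P,&k<K,\\ \text{the positive constants},&k\ge K.\end{cases}$$

**INITIALIZATION** Put $k=m_0$.

**STEP 1** If $k+1\le n/8$ and the test of Section 4.2 accepts $[1,k+1]$, increase $k$ by one and repeat this step.

**STEP 2** Put $\widehat k=k$. Take $\widehat g\in\mathcal M_{\widehat k}$ with a primitive $\widehat G$ that fits $[1,\widehat k]$ in the sense of (4.2).

**STEP 3** Solve $\widehat G(\widehat S)=Z_1$ and return $\widehat\alpha=\widehat g(\widehat S)$.

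### 4.2 Test of the approximating model

We say that a real primitive $G$ of $g\in\mathcal P$ *fits* $[1,k]$ if
$$|Z_i-G(t_i)|<25\,r_i\,g(t_i),\qquad m_0\le i\le k.\tag{4.2}$$
The interval is accepted if some $g\in\mathcal M_k$ has such a primitive. The constraints are linear in $G$. They are also strict, so $\widehat G$ can be chosen measurably from a countable family that is dense for locally uniform convergence.

The interval $[1,m_0]$ is always accepted. Since the classes $\mathcal M_k$ decrease, $\widehat k$ is the largest accepted $k$.

Step 3 is well defined. Indeed, (3.2) shows that $\widehat G$ increases to infinity, and that
$$Z_1\ge Z_{m_0}>\widehat G(t_{m_0})-\widehat g(t_{m_0})/4\ge\widehat G(t_{m_0}-1).$$
In particular,
$$\widehat S\ge t_{m_0}-1.\tag{4.3}$$

## 5 Theoretical results

The letter $C$ denotes absolute constants unless stated otherwise.

### 5.1 Properties of the selected interval

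We call a pair $(k,g)$ *good* if $g\in\mathcal M_k$ and $\Delta_k(g)\le r_k$. Define the event
$$\Omega=\big\{|S_i-t_i|\le5r_i\ \text{ for }m_0\le i\le n\big\}\cap\big\{S_1\le N+\log(2/\gamma)\big\}.$$

**Theorem 5.1.** *A. We have $P(\Omega)\ge1-\gamma$.*

*B. On $\Omega$, for every good pair $(k,g)$, the function $G(t)=Z_k+\int_{S_k}^tg$ fits $[1,k]$. In particular $\widehat k\ge k$.*

### 5.2 Properties of the adaptive estimator

For $\tau\in(0,1]$ put $s=1-\tau$, and let $b\in(s,1)$ be the root of
$$\int_0^{\pi/2}\sqrt{b^2-s^2\sin^2\varphi}\,d\varphi=1.\tag{5.1}$$
The left side increases with $b$, equals $s$ at $b=s$ and exceeds $1$ at $b=1$. So the root exists and is unique, and clearly $b\ge2/\pi$. Define
$$\kappa(\tau)=\frac12\int_b^1\sqrt{\frac{x^2-b^2}{x^2-s^2}}\,dx.\tag{5.2}$$
The function $\kappa$ is continuous, $0<\kappa(\tau)<\tau/2$, and
$$\kappa(1)=\frac12\sqrt{1-\frac4{\pi^2}}-\frac1\pi\arccos\frac2\pi=0.1052\ldots$$

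The main result is the following oracle inequality.

**Theorem 5.2.** *Let $F$ be any d.f. with $F(0)=0$. On $\Omega$, and hence with probability at least $1-\gamma$, the following holds simultaneously for all good pairs $(k,g)$ with $m_0\le k\le n/8$.*

*A. If $k\ge K$, so that $g$ is a constant $\theta$, then*
$$d(\widehat\alpha,\theta)\le240\sqrt{\ell_k/k}.$$

*B. If $k<K$, so that $g$ may be any member of $\mathcal P$, then*
$$d\big(\widehat\alpha,g(S_1)\big)\le C\sqrt{\ell_k/\gamma}\;n^{-\kappa(\tau)},\qquad\tau=\frac{\log k}{\log n}.$$

**Remark 5.3.** (i) If $|a/g-1|\le r_k$ on $[S_k,S_1]$, then the target in both parts may be replaced by $\alpha(X_{n,1})$, with larger constants.

(ii) For $K=1$, part A yields the classical form
$$d(\widehat\alpha,\theta)\le480\min_k\{\Delta_k(\theta)+r_k\}\qquad\text{for all }\theta>0.$$
To see this, apply it to the largest $k'\in[m_0,k]$ with $r_{k'}\ge\Delta_k(\theta)+r_k$. If there is no such $k'$, the bound is trivial. The choice $\theta=\alpha_I$ is the target of Corollary 6.6 of Grama and Spokoiny (2007).

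(iii) By (6.3) below, $n^{-\kappa(\tau)}=k^{-1/2+o(1)}$ as $\tau\to0$. If $k$ is at most a fixed power of $\log n$, then $n^{-\kappa(\tau)}\le k^{-1/2}(\log\log n)^{O(1)}$.

We say that $F$ has an *analytic tail* if $a(u+\cdot)$ extends to a member of $\mathcal P$ for some $u\ge0$. The next statement does not require knowledge of $u$.

**Corollary 5.4.** *Fix $F$, $\gamma$ and $\tau\in(0,1)$. Apply the procedure to the $m=\lfloor n/\log n\rfloor$ largest observations, treated as a sample of size $m$, with $K=\lceil m^\tau\rceil$. As $n\to\infty$, the following bounds hold with probability at least $1-\gamma-o(1)$.*

*A. If $1-F(x)=cx^{-1/\beta}(1+O(x^{-\rho/\beta}))$ with $c,\beta,\rho>0$ and $2\rho/(2\rho+1)>\tau$, then*
$$|\widehat\alpha-\beta|=O\big((\log\log n/n)^{\rho/(2\rho+1)}\big).$$

*B. If $F$ has an analytic tail, then $d(\widehat\alpha,\alpha(X_{n,1}))\le n^{-\kappa(\tau)+o(1)}$.*

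*C. If $F$ has an analytic tail and $\lambda\ge1$ is fixed, then $\exp\widehat G(\log(mn^{\lambda-1}))$ estimates the quantile of order $1-n^{-\lambda}$ with relative error $O(n^{-\nu})$, where $\nu=\nu(\tau,\lambda)>0$.*

*If instead $K\to\infty$ and $K=n^{o(1)}$, then A holds for every $\rho>0$, and B holds with the bound $K^{-1/2+o(1)}$.*

### 5.3 Lower bounds

**Theorem 5.5.** *A. Fix $\tau\in(0,1)$. There are d.f.'s $F_0,F_1$, depending on $n$, such that $F_0$ is exactly Pareto above its quantile of order $1-n^{\tau-1}$, the local index $a$ of $F_1$ belongs to $\mathcal P$, and every estimator $\widetilde\alpha$ satisfies*
$$\sum_{j=0,1}P_{F_j}\Big(d\big(\widetilde\alpha,\alpha(X_{n,1})\big)\ge n^{-\kappa(\tau)}(\log n)^{-11}\Big)\ge1-o(1).$$

*B. For every $\epsilon>0$ and every estimator,*
$$\sup_{F:\,a\in\mathcal P}P_F\Big(d\big(\widetilde\alpha,\alpha(X_{n,1})\big)\ge n^{-\kappa(1)-\epsilon}\Big)\ge\frac12-o(1).$$

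**Remark 5.6.** Let $\gamma<1/2$ and $k=\lceil n^\tau\rceil$, and use part A with a number slightly larger than $\tau$. With probability tending to one, $\Delta_k(g)=0$ holds with a constant $g$ under $F_0$ and with $g=a$ under $F_1$. Since $\kappa$ is continuous, no estimator has a larger exponent in Theorem 5.2 B.

Also $\kappa(\tau)<\tau/2$. So an estimator that satisfies Theorem 5.2 A with $K=\lceil n^\tau\rceil$ cannot have a uniform exponent larger than $\kappa(\tau)$ on $\{F:a\in\mathcal P\}$. Without that constraint the minimax exponent on this class is $\kappa(1)$, and our procedure attains it with $K=n$.

The last result shows that the classical inequality itself excludes a polynomial rate for the single law (1.1).

**Theorem 5.7.** *Let $k=(\log n)^4/400$ and $A>0$. Suppose that, for all large $n$,*
$$P_F\Big(|\widetilde\alpha/\theta-1|\le A\sqrt{(\log\log n)/k}\Big)\ge3/4$$
*whenever the local index of $F$ equals a constant $\theta$ above the quantile of order $1-k/n$. Then under (1.1), for all large $n$,*
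$$P\Big(|\widetilde\alpha-\alpha(X_{n,1})|\ge3\,\frac{\log\log n}{\log^2n}\Big)\ge\frac12.$$

## 6 Proofs of the main results

### 6.1 Auxiliary statements

Let $0<s<1$ and $\tau=1-s$, and let $b$ be given by (5.1). Put
$$\Gamma(w,y)=\log\Big|\frac{w+y}{w-y}\Big|,\qquad\mu(dy)=\frac1{2\pi}\sqrt{\frac{b^2-y^2}{y^2-s^2}}\,dy\quad\text{on }(s,b),$$
$$U(w)=\int\Gamma(w,y)\,\mu(dy),\qquad R(w)=\sqrt{\frac{w^2-b^2}{w^2-s^2}},$$
with the principal branch of the root.

**Lemma 6.1.** *The function $U$ is continuous on $\overline\Pi$, positive on $\Pi$ and harmonic on $\Pi\setminus[s,b]$. It vanishes on the imaginary axis and at infinity. Moreover,*
$$U(x)=\frac{1-x}2\ \text{ on }[s,b],\qquad U(x)=\frac{1-x}2+\frac12\int_b^xR\ \text{ for }x\ge b,\tag{6.1}$$
$$|U(w)-U(w')|\le2|w-w'|\quad\text{if }\operatorname{Re}w,\operatorname{Re}w'\ge b.\tag{6.2}$$
*In particular $U(1)=\kappa(\tau)$, and $-1/2\le U'\le0$ on $(s,\infty)$. If $\Lambda=\log(1/\tau)\ge2$, then*
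$$1-2\kappa(\tau)/\tau\le2(1+\log\Lambda)/\Lambda.\tag{6.3}$$

*Proof.* The first assertions hold because $\Gamma$ is the Green function of $\Pi$ and the density of $\mu$ belongs to $L^{3/2}$.

Off $[s,b]$, $U$ is locally the real part of an analytic function $\Phi$ with
$$\Phi'(w)=-\frac1{2\pi}\int_{s^2}^{b^2}\sqrt{\frac{b^2-v}{v-s^2}}\,\frac{dv}{w^2-v}=\frac{R(w)-1}2.$$
The second equality is Cauchy's formula for $R-1$, viewed as a function of $w^2$, with the contour collapsed onto $[s^2,b^2]$.

Substituting $x=s\sin\varphi$ and using (5.1), we get $2U(s)=\int_0^s(R-1)=1-s$. The boundary values of $R$ on $(s,b)$ are purely imaginary, so $U'=-1/2$ there. This proves (6.1).

If $\operatorname{Re}w\ge b$, then $|w-b|\le|w-s|$ and $|w+b|\le2|w+s|$. Thus $|R|\le\sqrt2$, which gives (6.2).

Put $\delta=b-s<\tau$. On $(b,1)$ we have $1-R\le1-R^2\le\delta/(x-s)$. Hence
$$\tau-2\kappa(\tau)=\delta+\int_b^1(1-R)\le\delta\big(1+\log(\tau/\delta)\big).$$
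On $(0,s)$ we have $R^2\ge(b-x)/(s-x)$, so $R-1\ge(1-R^{-2})/2\ge\delta/(2(b-x))$. Integration gives $\tau\ge(\delta/2)\log(b/\delta)\ge\delta\Lambda/2$. Since $u(1-\log u)$ increases on $(0,1]$, (6.3) follows. □

**Lemma 6.2.** *A. Let $f$ be analytic on $\Pi$, with $|f|\le1$ and $|f(t)|\le e^{(t-N)/2}$ on $[sN,bN]$. Then $|f(t)|\le e^{-NU(t/N)}$ on $\Pi$.*

*B. For fixed $s$ and large $N$ there is an analytic function $B$ on $\Pi$, real on $(0,\infty)$ and increasing on $[bN,\infty)$, such that $|B|\le1$, $B(sN)=0$ and*
$$|B(t)|\le C_sN^9e^{-NU(t/N)}\quad(t>0),\qquad B(t)\ge e^{-NU(t/N)}\quad(t\ge bN).$$
*Here $C_s$ depends only on $s$.*

*Proof.* A. The function $\log|f(Nw)|+NU(w)$ is subharmonic on $\Pi\setminus[s,b]$. By Lemma 6.1 its upper limit is at most $0$ at every boundary point, including infinity. The maximum principle gives the claim.

B. Let $J=\lfloor N\mu((s,b))\rfloor$. Choose $s=y_0<\dots<y_J\le y_{J+1}=b$ so that the cells $I_j=(y_j,y_{j+1})$ satisfy $N\mu(I_j)=1$ for $j<J$. Then $N\mu(I_J)<1$. Put
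$$B(t)=\prod_{j=0}^{J-1}\frac{t-Ny_j}{t+Ny_j},\qquad\text{so that}\qquad-\log|B(Nx)|=\sum_{j<J}\Gamma(x,y_j).$$
Only the two displayed bounds need proof. The function $\Gamma(x,\cdot)$ is nonnegative, increases on $(0,x)$ and decreases on $(x,\infty)$. For $x\ge b$ this gives $\Gamma(x,y_j)\le N\int_{I_j}\Gamma\,d\mu$, and the lower bound follows.

Now let $x>0$ with $B(Nx)\ne0$. Set aside $I_{J-1}$, $I_J$ and the cell containing $x$, if any. On every other cell, $N\int\Gamma\,d\mu$ is at most the value of $\Gamma$ at the endpoint nearer to $x$. These endpoints are distinct elements of $\{y_0,\dots,y_{J-1}\}$.

On a cell that was set aside, use $\Gamma\le\log(1+2/|x-y|)$. The part with $|x-y|\ge N^{-3}$ contributes at most $\log(1+2N^3)$. The density of $\mu$ is at most $C_s(y-s)^{-1/2}$, so the remaining part contributes $O(N^{-1/2}\log N)$, uniformly in $x$. Therefore $NU(x)\le-\log|B(Nx)|+9\log N+C_s$. □

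The next lemma compares two functions that fit the same interval.

**Lemma 6.3.** *Let $g,\widehat g\in\mathcal P$ have primitives $G,\widehat G$ that both fit $[1,k]$. With $s=t_k/N$, put*
$$h=g+\widehat g,\qquad x_0=bN+\tfrac12,\qquad\varepsilon(x)=\sqrt{\ell_k}\,e^{-NU(x/N)}.$$
*Then for all $x\ge x_0$,*
$$|\widehat g(x)-g(x)|\le C\varepsilon(x)h(x).\tag{6.4}$$
*If in addition $x_0\le t_{m_0}$, then*
$$|\widehat G(x)-G(x)|\le C\varepsilon(x)h(x)\,x^2/N.\tag{6.5}$$

*Proof.* Let $D=\widehat G-G$. For $t\in[t_k,t_{m_0}]$ take $i=\lceil ne^{-t}\rceil\in[m_0,k]$. Then $0\le t-t_i\le r_i$ and $|D(t_i)|\le25r_ih(t_i)$. Since $|D'|\le h$ on the real axis, (3.2) gives
$$|D(t)|\le Cr_ih(t)\le C\sqrt{\ell_k}\,e^{(t-N)/2}h(t),\qquad t_k\le t\le t_{m_0}.\tag{6.6}$$

Fix $x\ge x_0$ and put $\theta=h(x)$. The functions $p(t)=G(t+1)-G(t)$ and $\widehat p(t)=\widehat G(t+1)-\widehat G(t)$ belong to $\mathcal P$. Define
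$$f(t)=\frac\theta{\theta+p(t)}-\frac\theta{\theta+\widehat p(t)}=\frac{\theta\,(D(t+1)-D(t))}{(\theta+p(t))(\theta+\widehat p(t))}.$$
The map $z\mapsto\theta/(\theta+z)$ sends $\Pi$ into a disc of diameter one. Hence $|f|\le1$ on $\Pi$.

For real $t$ we have $|f|\le|D(t+1)-D(t)|/(p+\widehat p)$. So (6.6) and (3.2) give
$$|f(t)|\le C\sqrt{\ell_k}\,e^{(t-N)/2}$$
for $t_k\le t\le t_{m_0}-1$. The same bound holds for $t\ge t_{m_0}-1$, because there $\sqrt{\ell_k}\,e^{(t-N)/2}\ge e^{-1/2}r_{m_0}$. We may take $C\ge1$. Lemma 6.2 A, applied to $f/(C\sqrt{\ell_k})$, yields
$$|f(t)|\le C\sqrt{\ell_k}\,e^{-NU(t/N)},\qquad t\in\Pi.$$

Let $t=x-\frac12+\mathrm iy$, so that $\operatorname{Re}t\ge bN>2$. By (6.2), $|f(t)|\le C\varepsilon(x)e^{2|y|}$. By (3.2), both $|p(t)|$ and $|\widehat p(t)|$ are at most $2\theta e^{|y|/2}$. Thus
$$|D(t+1)-D(t)|\le C\theta\,\varepsilon(x)\,e^{3|y|}.$$

Integrate $\pi^2D(w)/\sin^2\pi(w-x)$ around the strip $|\operatorname{Re}w-x|\le1/2$, in which $D(w)=O(e^{|\operatorname{Im}w|})$. The residue theorem gives the classical formula
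$$D'(x)=\frac\pi2\int_{-\infty}^\infty\frac{D(x+\frac12+\mathrm iy)-D(x-\frac12+\mathrm iy)}{\cosh^2\pi y}\,dy.$$
Since $3<2\pi$, this proves (6.4).

If $x_0\le t_{m_0}$, then (6.6) and (6.1) give $|D(x_0)|\le C\varepsilon(bN)h(x_0)$. The function $\varepsilon$ is nondecreasing on $[sN,\infty)$. Also $h(u)\le2h(x)x/N$ on $[x_0,x]$, because $b>1/2$. Integrating (6.4) over $[x_0,x]$ proves (6.5). □

**Lemma 6.4.** *Let $F_0,F_1$ have log-quantile functions that coincide on $(0,u]$. Suppose that on $(u,\infty)$ their local indices are a constant $\theta$ and a function $a_1$ with values in $[\theta/2,2\theta]$. Then the Kullback–Leibler divergence between the laws of the samples satisfies*
$$\mathcal K(P_{F_1},P_{F_0})\le n\int_u^\infty e^{-t}\big(a_1(t)/\theta-1\big)^2dt.$$

*Proof.* Put $v=a_1/\theta-1$. At the $F_1$-quantile of order $1-e^{-t}$, the log-likelihood ratio of one observation is zero for $t\le u$, and equals $\int_u^tv-\log(1+v(t))$ for $t>u$. By Fubini's theorem its mean is $\int_u^\infty e^{-t}(v-\log(1+v))\,dt$. Finally, $v-\log(1+v)\le v^2$ for $v\ge-1/2$. □

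### 6.2 Proof of Theorem 5.1

A. Put $W_i=\sum_{l=i}^n(\xi_l-1)/l$. Then $|S_i-t_i-W_i|\le1/i\le r_i$.

Consider a block $[2^j,2^{j+1})$ that meets $[m_0,n]$, and put $y=\sqrt8\,r_{2^j}$. By (4.1), $y\le4r_i$ for all $i$ in the block, and in particular $y\le2$. We have $Ee^{v(\xi_l-1)}\le e^{v^2}$ for $|v|\le1/2$, and $\sum_{l\ge2^j}l^{-2}\le2^{1-j}$. Doob's inequality with $u=2^{j-2}y$ gives
$$P\Big(\max_{i\ge2^j}|W_i|>y\Big)\le2\exp(-uy+2^{1-j}u^2)=2e^{-\ell_{2^j}}=\frac\gamma{4(j+1)^2}.$$
The sum over $j$ is less than $\gamma/2$. The union bound gives $P(S_1>N+\log(2/\gamma))\le\gamma/2$.

B. By (3.3) and (3.2),
$$|Z_i-G(S_i)|\le r_k\,g(S_i)\big(1+S_i\log(S_i/S_k)\big),\qquad1\le i\le k.\tag{6.7}$$
Let $m_0\le i\le k$ and $L=S_i-S_k$. On $\Omega$ we have $S_k\ge2$ and $L\le\log(k/i)+0.1$. The last factor in (6.7) is therefore at most
$$1+L+L^2/2\le16e^{L/4}\le17(k/i)^{1/4}.$$
By (4.1), $|Z_i-G(S_i)|\le17r_ig(S_i)$. Between $S_i$ and $t_i$ we have $g\le1.03\,g(t_i)$ by (3.2). Hence $|Z_i-G(t_i)|\le1.03\,(17+5)\,r_ig(t_i)$, which implies (4.2). □

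### 6.3 Proof of Theorem 5.2

Work on $\Omega$ and fix a good pair $(k,g)$. By Theorem 5.1, both $G$ and $\widehat G$ fit $[1,k]$, and $\widehat g\in\mathcal M_{\widehat k}\subset\mathcal M_k$.

A. Here $\widehat g\equiv\widehat\alpha$. Since $d\le1$, we may assume $r_k\le1/200$. Put $i=\lfloor k/3\rfloor\ge k/4$. Then $r_i\le2r_k$, so $i\ge m_0$, and $t_i-t_k>1$. Using (4.2) at $i$ and $k$ for both functions, we get
$$|\widehat\alpha-\theta|\le75r_k(\widehat\alpha+\theta)\le150r_k\theta+\tfrac38|\widehat\alpha-\theta|.$$
This gives the claim.

B. Use the notation of Lemma 6.3, where $s=1-\tau$, and put $\bar\varepsilon=\sqrt{2\ell_k/\gamma}\,n^{-\kappa(\tau)}$. Since $d\le1$, we may assume that $\bar\varepsilon$ is below a small absolute constant. Then $2/\gamma\le n$, so $S_1\le2N$. Moreover,
$$r_{m_0}e^{(bN-t_{m_0})/2}\le\varepsilon(bN)\le\varepsilon(N)\le\bar\varepsilon,$$
which forces $x_0\le t_{m_0}-1$. By (4.3) and the definition of $\Omega$, both $\widehat S$ and $S_1$ are at least $x_0$.

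Since $-1/2\le U'\le0$ and $S_1\le N+\log(2/\gamma)$, we have $\varepsilon(S_1)\le\bar\varepsilon$. Now (6.4) gives $h(S_1)\le2g(S_1)+h(S_1)/2$, that is, $h(S_1)\le4g(S_1)$. Lemma 6.3 therefore yields
$$|\widehat g(S_1)-g(S_1)|\le C\bar\varepsilon g(S_1),\qquad|\widehat G(S_1)-G(S_1)|\le CN\bar\varepsilon g(S_1).\tag{6.8}$$

It remains to pass from $S_1$ to $\widehat S$. We have $S_k\ge sN/2$, so $S_1/S_k\le8b/s$. Since $sN>2$, also $\log(b/s)\le(b-s)N/2$. Thus (6.7) with $i=1$ gives
$$|Z_1-G(S_1)|\le CNg(S_1)\,r_ke^{(b-s)N/2}=CNg(S_1)\,\varepsilon(bN)\le CN\bar\varepsilon g(S_1).$$
By (3.1), $|\widehat g'|\le\widehat g/x_0$ between $S_1$ and $\widehat S$. Since $x_0>N/2$,
$$|\widehat\alpha-\widehat g(S_1)|\le\frac{|Z_1-\widehat G(S_1)|}{x_0}\le C\bar\varepsilon g(S_1).$$
Together with (6.8), this completes the proof. □

### 6.4 Proof of Corollary 5.4

Given $S_{m+1}$, the $m$ largest observations form an ordered i.i.d. sample with log-quantile function $Q(S_{m+1}+\cdot)$. We apply the previous results conditionally.

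A. Inverting the expansion of $1-F$ gives $Q(t)=\beta(t+\log c)+O(e^{-\rho t})$. Take
$$k=\big\lfloor c_1n^{2\rho/(2\rho+1)}(\log\log n)^{1/(2\rho+1)}\big\rfloor.$$
For large $n$ we have $K\le k\le m/8$. With probability tending to one, $S_k\ge\log(n/k)-1$. On this event $\Delta_k(\beta)\le C_F(k/n)^\rho$, where $C_F$ depends only on $F$. This is at most $r_k$ if $c_1$ is small enough, and Theorem 5.2 A applies.

B. With probability tending to one, $g=a(S_{m+1}+\cdot)$ belongs to $\mathcal P$. Then $\Delta_k(g)=0$ for $k=K-1$, and the target in Theorem 5.2 B is $\alpha(X_{n,1})$. The claim follows from the continuity of $\kappa$.

C. Take the same pair, so that $G=Q(S_{m+1}+\cdot)$, and put $x=\log(mn^{\lambda-1})$. By (6.1) and continuity, $\varepsilon(x)=n^{-U(\lambda)+o(1)}$, where $U$ corresponds to $s=1-\tau$ and $U(\lambda)>0$. Since $b<1$, (6.5) applies for large $n$.

We have $a(t)=O(t)$ by (3.2), and $S_{m+1}=\log(n/m)+O_P(m^{-1/2})$. Hence (6.4) and (6.5) give $|\widehat G(x)-G(x)|\le n^{-U(\lambda)+o(1)}$, while $G(x)-Q(\lambda\log n)=O_P(m^{-1/2}\log n)$. This proves C.

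For $K=n^{o(1)}$ the proofs of A and B are the same, with (6.3) in place of the continuity of $\kappa$. □

### 6.5 Proof of Theorem 5.5

A. Take $B$ from Lemma 6.2 with $s=1-\tau$. Define $F_j$ through $Q_j(t)=\int_0^ta_j$, where
$$a_1=1+N^{-10}B,\qquad a_0=a_1\ \text{ on }(0,sN],\qquad a_0=1\ \text{ on }(sN,\infty).$$
Then $a_1\in\mathcal P$, and $F_0$ is Pareto above the stated quantile.

By (6.1), $U(x)\ge(1-x)/2$ for $x\ge s$. So $ne^{-t}B(t)^2\le C_s^2N^{18}$ on $[sN,N]$. Using $|B|\le1$ for $t>N$, we obtain from Lemma 6.4
$$\mathcal K(P_{F_1},P_{F_0})\le N^{-20}\,n\int_{sN}^\infty e^{-t}B(t)^2dt\le N^{-20}(C_s^2N^{19}+1)\to0.\tag{6.9}$$
By Pinsker's inequality the total variation distance tends to zero.

Put $\eta=n^{-\kappa(\tau)}N^{-11}$. With probability tending to one, $S_1\ge N-\log N\ge bN$. On this event the target equals $1$ under $F_0$. Under $F_1$ it lies between $1+\sqrt N\eta$ and $2$, by the lower bound for $B$ and $-1/2\le U'\le0$.

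Let $E=\{|\widetilde\alpha-1|<\eta\}$. Apart from events of vanishing probability, the error is at least $\eta$ on $E^c$ under $F_0$, and on $E$ under $F_1$. Since $P_{F_0}(E^c)+P_{F_1}(E)\ge1-o(1)$, part A follows.

B. Choose $s>0$ with $\kappa(1-s)+s/2<\kappa(1)+\epsilon$. Take
$$a_0\equiv1,\qquad a_1(t)=1+N^{-10}n^{-s/2}B(t+sN).$$
Both functions belong to $\mathcal P$. Lemma 6.4 with $u=0$ leads to the same integral as in (6.9). Since $B$ increases on $[bN,\infty)$, the argument of part A applies with $n^{-s/2}\eta$ in place of $\eta$. □

### 6.6 Proof of Theorem 5.7

For the law $F$ in (1.1) we have $Q-1-\log Q=t$. Hence $Q(t)\sim t$, and $a=Q/(Q-1)$ decreases to $1$, with
$$a'(t)=-\frac{a(t)}{(Q(t)-1)^2}\sim-t^{-2}.$$
Let $u=N-\log k$, and let $F_0$ agree with $F$ up to the level $e^{-u}$ and have local index $a(u)$ beyond it. For large $n$, Lemma 6.4 gives
$$\mathcal K(P_F,P_{F_0})\le n\int_u^\infty e^{-t}\,\frac{4(t-u)^2}{N^4}\,dt=\frac{8k}{N^4}=0.02.$$
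So the total variation distance is at most $0.1$. The hypothesis applies to $F_0$. Therefore, with $P_F$-probability at least $0.65$,
$$|\widetilde\alpha-a(u)|\le40A\sqrt{\log N}\,/N^2.$$
With probability at least $1-e^{-e}>0.93$ we also have $S_1\ge N-1$, and then
$$a(u)-a(S_1)\ge a(u)-a(N-1)=(4+o(1))\frac{\log N}{N^2}.$$
The two events occur together with probability above $1/2$, and the claim follows. □

## 7 Appendix

**Lemma 7.1.** *For some $\beta>0$ and large real $z$, put $\phi(z)=-\log(1-F(e^z))-z/\beta$. Then $F$ has an analytic tail under either of the following conditions.*

*(a) $\phi$ extends to a bounded analytic function on a right half-plane.*

*(b) $\phi$ extends analytically to a set $\{|z|>z_0,\ |\arg z|<3\pi/4\}$, on which $\phi(z)=o(|z|)$.*

*Proof.* Put $\varrho=\beta\operatorname{Re}t/4$ in case (a) and $\varrho=\beta|t|/4$ in case (b). Uniformly as $\operatorname{Re}t\to\infty$, the function $\phi$ is analytic and $o(\varrho)$ on the disc $|z-\beta t|\le2\varrho$. By Cauchy's estimate, $\phi'=o(1)$ on the concentric disc of radius $\varrho$.

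So for large $\operatorname{Re}t$, the map $z\mapsto\beta t-\beta\phi(z)$ is a contraction of the smaller disc. Its iterates started from $\beta t$ are analytic in $t$, real for real $t$, and converge locally uniformly. The limit extends $Q$, and $Q'=\beta/(1+\beta\phi'(Q))$ has positive real part. □

**Table 1.** Some laws with an analytic tail. Here $c,p>0$, $q$ is real, and $\psi$ is analytic at $0$ with $\psi(0)>0$.

| Law | $1-F(x)$ for large $x$ | Reason |
|---|---|---|
| Pareto, with or without a change point | $cx^{-1/\beta}$ | (a) |
| Positive Cauchy, Burr, generalized Pareto with positive shape | $x^{-1/\beta}\psi(x^{-p})$ | (a) |
| Pareto-log, including (1.1) | $cx^{-1/\beta}(\log x)^q$ | (b) |
| Exponential, Weibull | $\exp(-cx^p)$ | $a(t)=1/(pt)$ |
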